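\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\labelenumi}{\roman{enumi}.}

\begin{document}\sloppy

\title{Rigidity of Noisy Metropolis--Hastings:\\ Exact Tempering or Transience}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The noisy Metropolis--Hastings algorithm, or Monte Carlo within Metropolis, replaces both densities in the acceptance ratio by fresh unbiased estimates. It is known to be stable on a given target once the noise is small enough. This article fixes the noise instead, and asks which noise distributions are safe for every target. We exhibit a one-parameter family of bounded weights, powers of a Beta variable, under which the noisy chain is exactly reversible for a tempered target $\pi^\beta$. Up to the law of the ratio of two weights, no other weights give reversibility for all targets, even if they may depend on the state. The same family decides stability. For a symmetric random walk proposal on $\R^d$, these weights always preserve geometric ergodicity, whereas any other state-independent weights, however concentrated, make some geometrically ergodic chain transient. In particular, averaging more estimates can destroy stability. For log-concave targets the shape of the proposal is decisive. Elliptical proposals preserve geometric ergodicity under all state-independent weights with a negative moment, while every other light-tailed symmetric proposal can give a transient chain under arbitrarily small log-normal noise.
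\medskip

\textbf{Keywords:} Markov chain Monte Carlo; Monte Carlo within Metropolis; Reversibility; Tempering; Geometric ergodicity; Transience.
\end{abstract}

\section{Introduction}

\subsection{Intractable target densities and the noisy algorithm}

Consider the problem of sampling from a distribution on a space $\X$ whose density $\pi$, with respect to a measure $\mu$, can only be estimated. Write the estimate at $x$ as $\pi(x)W_x$, where the weight $W_x\sim Q_x$ is strictly positive and $\E[W_x]=1$. Let $q$ be a symmetric proposal, so that $\mu(dx)q(x,dy)=\mu(dy)q(y,dx)$. The \emph{marginal} chain, with kernel $P$, and the \emph{noisy} chain $(\tilde\Phi_n)_{n\ge0}$, with kernel $\tilde P$, accept a proposed move from $x$ to $y$ with the respective probabilities
\begin{align*}
\alpha(x,y):=\min\left\{1,\frac{\pi(y)}{\pi(x)}\right\}
\quad\text{and}\quad
\tilde\alpha(x,y):=\E\left[\min\left\{1,\frac{\pi(y)W_y}{\pi(x)W_x}\right\}\right],
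\end{align*}
where $W_x$ and $W_y$ are independent. The noisy algorithm \citep{ONeill,Beaumont} redraws both weights at each iteration. The pseudo-marginal algorithm \citep{Beaumont,AR} keeps the current weight, which makes it exact but prone to long runs of rejections.

For a positive random variable $Z$, define
\begin{align*}
F_Z(t):=\E\left[\min\{1,e^tZ\}\right],\qquad t\in\R,\qquad F_Z(-\infty):=0.
\end{align*}
On $\R$ this function is positive, non-decreasing and $1$-Lipschitz, with limits $0$ and $1$, and $F_Z(t)\ge F_Z(0)\min\{1,e^t\}$. The weights are \emph{homogeneous} if $Q_x$ does not depend on $x$. In that case $W$ denotes a generic weight, $Z$ the ratio of two independent weights, and $F:=F_Z$. Since $Z$ and $1/Z$ have the same law, $F(0)\ge1/2$ and
\begin{align}\label{eq:alphaF}
\tilde\alpha(x,y)=F\big(\log\pi(y)-\log\pi(x)\big)\ge\tfrac12\alpha(x,y).
\end{align}

\subsection{Earlier work on noisy acceptance steps}

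The stability of the noisy chain was investigated by \citet{MLR}, whose results we quote with the numbering of the March 2015 arXiv version. They give conditions under which a geometrically ergodic marginal chain passes this property on to the noisy chain, once the number $N$ of samples per estimate exceeds a threshold depending on the target. Quantitative results for small noise appear in \citet{Alquier}, \citet{RS}, \citet{MRS} and \citet{NR}; see \citet{RSQ} for a survey. For homogeneous noise of fixed size, \citet{MLR} prove two results on the positive integers. With a log-concave target and the symmetric nearest-neighbour proposal, the noisy chain is geometrically ergodic (their Proposition~2.1). With a suitably biased proposal and suitable two-point weights, it is transient (their Proposition~2.2).

The failure of detailed balance under noise was examined by \citet{DF}. It can be repaired for certain known noise distributions by changing the acceptance rule, as in \citet{CD}, \citet{BFB} and \citet{NFW}. Here the Metropolis rule is kept and the noise is the unknown. As in \citet{BFB}, we use that detailed balance is a reflection symmetry of a Laplace transform.

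The closest antecedent of our reversibility theorem concerns a different rule, which selects the larger of two noisy scores. That rule gives logistic choice probabilities under Gumbel noise, a property studied in the characterisation theorems of \citet{Yellott}. \citet{Li} uses it to obtain an exactly tilted stationary law for greedy search, and observes that a logistic noise difference is necessary for this.

\subsection{Objectives of the article}

Let $\pi$ be the standard normal distribution, let $q$ be a Gaussian random walk, and take homogeneous weights $W=3U^2$ with $U$ uniform on $(0,1)$. As shown in Section~\ref{sub:ex1}, the noisy chain is then reversible, and its invariant distribution is exactly $\mathcal N(0,2)$ for every step size. This suggests three questions.
\begin{itemize}
\item[1.] Which weights make the noisy chain reversible for every target?
\item[2.] Which homogeneous weights preserve geometric ergodicity for every target?
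\item[3.] For the remaining weights, does log-concavity of the target protect the chain in $\R^d$, as it does on the integers?
\end{itemize}
The first two questions turn out to have the same answer, an explicit family with one parameter (Theorems~\ref{thm:rev} and~\ref{thm:weights}). The answer to the third is positive for elliptical proposals, given a negative moment of the weights, and negative for all other proposals (Theorem~\ref{thm:proposal}). To our knowledge these questions have not been considered before.

\subsection{Random walk proposals and geometric ergodicity}\label{sub:setting}

In the results on stability, $\mu$ is Lebesgue measure on $\R^d$. A \emph{target} is then a probability density which is continuous and positive on a closed convex set $\X$ with non-empty interior, and zero elsewhere. We write $\Ball(x,r)$ for a closed ball, $|A|$ for the Lebesgue measure of $A$, and $K$ for a finite constant that may change from line to line. The proposal is a random walk.

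\begin{verse}
\textbf{(P1)} $q(x,dy)=q(y-x)dy$, where the density $q$ is even, is bounded away from zero near the origin, and satisfies $q(z)\le K(1+|z|)^{-d-1-\delta}$ for some $\delta>0$.
\end{verse}

This covers Gaussian increments, uniform increments on a ball or cube, and Student increments with more than one degree of freedom. Under (P1), any chain with proposal $q$ and acceptance probability at least $\alpha/2$ is irreducible and aperiodic on $\X$, and bounded sets are small. This follows by chaining small balls along segments, as in \citet[Theorem~2.2]{RT96}, because $x\mapsto|\Ball(x,r)\cap\X|$ is continuous and positive on $\X$. By \eqref{eq:alphaF}, it applies to noisy chains with homogeneous weights.

A kernel $P$ with invariant distribution $\pi$ is \emph{geometrically ergodic} if $\|P^n(x,\cdot)-\pi\|_{TV}\le V(x)\tau^n$ for some finite function $V$ and some $\tau<1$. We use two standard facts, the first from \citet[Theorem~15.0.1]{MT} and the second from \citet{RR97} and \citet{RT01}.

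\begin{theorem}\label{thm:cited}
Let $P$ be $\varphi$-irreducible and aperiodic.
\begin{enumerate}
\item If $PV\le\lambda V+b\one_C$ for a finite function $V\ge1$, a small set $C$ and constants $\lambda<1$, $b<\infty$, then $P$ is geometrically ergodic.
\item If $P$ is $\pi$-reversible and geometrically ergodic, then its norm on the mean-zero functions of $L^2(\pi)$ is less than one.
\end{enumerate}
\end{theorem}

We say that the noisy chain \emph{escapes} if $\liminf_n|\tilde\Phi_n|/n>0$ almost surely, from every starting point. Such a chain is transient and has no invariant probability distribution.

\subsection{Outline of the paper}

Section~\ref{sec:examples} gives one reversible and one transient example. Section~\ref{sec:rev} classifies the weights that give reversibility. Section~\ref{sec:inherit} contains the two stability theorems and their consequences for arithmetic averages. The lemmas are proved in Appendix~\ref{sec:proofs}.

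\section{Motivating examples}\label{sec:examples}

\subsection{A reversible noisy chain}\label{sub:ex1}

Let $W=3U^2$. Then $\sqrt Z$ is a ratio of independent uniform variables and has density $\frac12\min\{1,y^{-2}\}$ on $(0,\infty)$. Integration gives
\begin{align*}
F(t)=e^{t/2}-\tfrac13e^{t}\quad\text{for }t\le0,\qquad F(t)=1-\tfrac13e^{-t/2}\quad\text{for }t\ge0.
\end{align*}
Hence $F(t)=e^{t/2}F(-t)$. By \eqref{eq:alphaF}, the noisy chain is reversible with respect to $\pi^{1/2}$, whatever the target and the symmetric proposal.

\subsection{Transient noisy chain with a symmetric proposal}\label{sub:ex2}

Let $W$ be exponential with mean one. Then $\Prob[Z>z]=1/(1+z)$, so that $F(\log r)=r\log(1+1/r)$ and
\begin{align*}
\psi(r):=\frac{F(\log r)}{F(-\log r)}=\frac{r^2\log(1+1/r)}{\log(1+r)}.
\end{align*}
On the positive integers, propose each neighbour with probability $1/2$, and let the ratios $\pi(m+1)/\pi(m)$ run periodically through $15,\frac14,\frac14$. Both chains are birth--death chains with periodic transition probabilities. Over one period $\pi$ is multiplied by $15/16$, so the marginal chain drifts to the left and is geometrically ergodic. The reversing measure of the noisy chain is multiplied by $\psi(15)/\psi(4)^2\approx1.064$, so the noisy chain is transient.

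The noise discounts two small steps in $\log\pi$ more than one large step, and this turns a sawtooth into a net drift. Transport of this kind, in a periodic potential without detailed balance, is known in physics as the ratchet effect \citep{Magnasco}. We will show that it can be produced for every proposal satisfying (P1), unless $\psi$ is a power function.

\section{Reversibility of the noisy chain}\label{sec:rev}

\begin{definition}[Tempering weights]
For $\beta\in(0,1)$ put $T:=1/\beta$ and
\begin{align*}
W^{[\beta]}:=\frac{B^{T}}{\E[B^{T}]},\qquad B\sim\mathrm{Beta}(1,T-1),
\end{align*}
and put $W^{[1]}:=1$. Let $Z_\beta$ be the ratio of two independent copies of $W^{[\beta]}$. Homogeneous weights are \emph{$\beta$-tempering} if $Z$ has the law of $Z_\beta$. They are \emph{tempering} if this holds for some $\beta\in(0,1]$.
\end{definition}

The definition is in terms of $Z$ because the noisy kernel depends on the weights only through its law. Section~\ref{sub:ex1} is the case $\beta=1/2$. From $\E[B^u]=\Gamma(1+u)\Gamma(T)/\Gamma(T+u)$ we obtain, for $\beta<1$,
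\begin{align}\label{eq:mellin}
\E[Z_\beta^s]=\Gamma(T)^2\,\frac{\Gamma(1+Ts)\Gamma(1-Ts)}{\Gamma(T+Ts)\Gamma(T-Ts)}\quad\text{for }|\mathrm{Re}\,s|<\beta,
\qquad\text{and}\qquad \E[Z_\beta^\beta]=\infty.
\end{align}

In the next theorem $\X$ is $\R^d$ or a countable set with at least three points, and the weights may depend on the state. Call the weights \emph{balanced} if, for every positive target on $\X$, there is a function $h>0$ with
\begin{align}\label{eq:db}
h(x)\tilde\alpha(x,y)=h(y)\tilde\alpha(y,x),\qquad\text{for all }x\ne y.
\end{align}
This is detailed balance for a symmetric proposal with an everywhere positive density.

\begin{theorem}\label{thm:rev}
The weights $\{Q_x\}$ are balanced if and only if they are homogeneous and tempering. For $\beta$-tempering weights, \eqref{eq:db} holds with $h=\pi^\beta$, and
\begin{align}\label{eq:sandwich}
\frac{\alpha(x,y)^\beta}{2-\beta}\le\tilde\alpha(x,y)\le\alpha(x,y)^\beta.
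\end{align}
\end{theorem}

Since $\alpha^\beta$ is the Metropolis acceptance probability for $\pi^\beta$, the Dirichlet form of the noisy chain is within a factor of two of that of the exact chain for $\pi^\beta$. The theorem rests on the following lemma.

\begin{lemma}\label{lem:functional}
Let $Z$ be any positive random variable and let $\beta\in\R$. Then
\begin{align}\label{eq:functional}
F_Z(t)=e^{\beta t}F_{1/Z}(-t),\qquad\text{for all }t\in\R,
\end{align}
if and only if $\beta\in(0,1]$ and $Z$ has the law of $Z_\beta$. In that case $F_Z(0)=1/(2-\beta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
For $\beta$-tempering weights the lemma gives $F(t)=e^{\beta t}F(-t)$, which is \eqref{eq:db} with $h=\pi^\beta$. Together with $F(0)\le F(t)\le1$ for $t\ge0$, it also gives \eqref{eq:sandwich}.

Conversely, suppose the weights are balanced, and put
\begin{align*}
\Lambda_{xy}(t):=\log F_{W_y/W_x}(t)-\log F_{W_x/W_y}(-t).
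\end{align*}
Condition \eqref{eq:db} states that $\log h(y)-\log h(x)=\Lambda_{xy}(\log\pi(y)-\log\pi(x))$. Fix distinct $x,y,z$. The ratios of the values of $\pi$ at these points are arbitrary, so
\begin{align*}
\Lambda_{xy}(s)+\Lambda_{yz}(t)=\Lambda_{xz}(s+t),\qquad\text{for all }s,t\in\R.
\end{align*}
After their values at zero are subtracted, the three functions coincide and are additive and continuous. Thus $\Lambda_{xy}(t)=\beta t+c_y$ and $\Lambda_{xz}(t)=\beta t+c_z$. Here $\beta>0$, since $\Lambda_{xy}(t)\to\infty$ as $t\to\infty$.

It follows that $e^{-c_y/\beta}W_y/W_x$ and $e^{-c_z/\beta}W_z/W_x$ both satisfy \eqref{eq:functional}, so both have the law of $Z_\beta$. The characteristic function of $\log Z_\beta$ has no zeros: use \eqref{eq:mellin} if $\beta<1$, and $Z_1=1$ otherwise. We may therefore cancel the characteristic function of $-\log W_x$, and conclude that $e^{-c_y/\beta}W_y$ and $e^{-c_z/\beta}W_z$ have the same law. Taking expectations gives $c_y=c_z$, and hence $Q_y=Q_z$. As $y$ and $z$ were arbitrary, the weights are homogeneous. Then $c_y=\Lambda_{xy}(0)=0$, so $Z$ has the law of $Z_\beta$.
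\end{proof}

\section{Inheritance of geometric ergodicity}\label{sec:inherit}

From now on we work in the setting of Section~\ref{sub:setting}, under the following assumption.
\begin{verse}
\textbf{(W1)} The weights are homogeneous.
\end{verse}

\subsection{Conditions on the weights}\label{sub:weights}

\begin{theorem}\label{thm:weights}
Fix $d\ge1$, a proposal satisfying \textup{(P1)} and weights satisfying \textup{(W1)}.
\begin{enumerate}
\item Suppose the weights are $\beta$-tempering. Then, for every target whose marginal chain is geometrically ergodic, the noisy chain is geometrically ergodic, with invariant density proportional to $\pi^\beta$.
\item Suppose the weights are not tempering. Then there is a smooth positive target on $\R^d$, with $\log\pi$ Lipschitz, for which the marginal chain is geometrically ergodic and the noisy chain escapes.
\end{enumerate}
\end{theorem}

For the first part we need to know that tempering the target does no harm.

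\begin{lemma}\label{lem:temper}
Assume \textup{(P1)}, let the marginal chain be geometrically ergodic and let $\beta\in(0,1]$. Then $\pi^\beta$ is integrable. Moreover, any $\pi^\beta$-reversible chain with proposal $q$ and acceptance probability between $\alpha^\beta/2$ and $\alpha^\beta$ is geometrically ergodic.
\end{lemma}

For the second part we construct a ratchet. The construction is used again in Section~\ref{sub:proposal}, so we describe it in two geometries, each depending on a length $L>0$.
\begin{itemize}
\item \emph{Periodic:} $\X=\R^d$, $\cS=\R/L\mathbb Z$ and $u(x)=x_1 \bmod L$.
\item \emph{Cylindrical} ($d\ge2$): $\cS=\Ball(0,L)\subset\R^{d-1}$, $\X=\R\times\cS$ and $u(x)=(x_2,\dots,x_d)$.
\end{itemize}
Let $k$ and $j$ be the densities of the images under $u$ of the measures $q(z)dz$ and $z_1q(z)dz$ on $\R^d$. By (P1) both are bounded, $k$ is even and bounded away from zero near the origin, and $j$ is odd.

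For a bounded measurable $\phi:\cS\to\R$, write $F_\phi(u,u'):=F(\phi(u')-\phi(u))$. Run the noisy algorithm on the non-integrable density $e^{\phi(u(x))}\one_\X(x)$. Then $u(\tilde\Phi_n)$ is a Markov chain on $\cS$, whose kernel $\Pi_\phi$ moves with density $k(u'-u)F_\phi(u,u')$ and otherwise stays put. Since $\cS$ is compact and $F_\phi\ge F(-2\|\phi\|_\infty)>0$, chaining small balls shows that $\Pi_\phi$ satisfies Doeblin's condition, uniformly over any uniformly bounded set of functions $\phi$. Let $p_\phi$ be its invariant density, and define the mean displacement and the \emph{velocity} by
\begin{align*}
b_\phi(u):=\int_\cS j(u'-u)F_\phi(u,u')\,du'\qquad\text{and}\qquad v(\phi):=\int_\cS p_\phi(u)b_\phi(u)\,du.
\end{align*}

\begin{lemma}\label{lem:velocity}
Assume \textup{(P1)} and \textup{(W1)}, and suppose the weights are not tempering.
\begin{enumerate}
\item In the periodic geometry, $v(\phi)\ne0$ for some $L$ and some smooth $\phi$.
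\item The same holds in the cylindrical geometry, provided that $q$ has identity covariance matrix and $j$ is not almost everywhere zero.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:escape}
Assume \textup{(P1)} and \textup{(W1)}. In either geometry, let $\phi$ be smooth with $v(\phi)\ne0$, and let
\begin{align}\label{eq:target}
\pi(x)\propto\exp\left\{\phi(u(x))-\varepsilon\sqrt{1+|x|^2}\right\}\one_\X(x).
\end{align}
The marginal chain is geometrically ergodic for every $\varepsilon>0$, and the noisy chain escapes for all small enough $\varepsilon>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
For (i), Theorem~\ref{thm:rev} shows that the noisy chain satisfies the hypotheses of Lemma~\ref{lem:temper}. For (ii), take $L$ and $\phi$ from Lemma~\ref{lem:velocity}(i) and apply Lemma~\ref{lem:escape}. In the periodic geometry the logarithm of \eqref{eq:target} is smooth and Lipschitz on $\R^d$.
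\end{proof}

\subsection{Conditions on the proposal for log-concave targets}\label{sub:proposal}

The targets just constructed oscillate, so one might expect log-concavity to exclude the ratchet. Whether it does depends on the proposal. Call $q$ \emph{elliptical} if an invertible linear change of variables makes it, almost everywhere, a function of $|z|$. When $d=1$ every even density is elliptical. Two further assumptions are used.

\begin{verse}
\textbf{(P1*)} (P1) holds, and $q(z)\le Ke^{-\delta|z|}$ for some $\delta>0$.
\end{verse}
\begin{verse}
\textbf{(W2)} $\E[W^{-\kappa}]<\infty$ for some $\kappa\in(0,1]$.
\end{verse}

\begin{theorem}\label{thm:proposal}
Fix a proposal satisfying \textup{(P1*)}.
\begin{enumerate}
\item Suppose $q$ is elliptical, and assume \textup{(W1)} and \textup{(W2)}. Then, for every log-concave target whose marginal chain is geometrically ergodic, the noisy chain is geometrically ergodic.
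\item Suppose $q$ is not elliptical, and take homogeneous weights with $\log W\sim\mathcal N(-\sigma^2/2,\sigma^2)$, for any $\sigma>0$. Then there is a log-concave target for which the marginal chain is geometrically ergodic and the noisy chain escapes.
\end{enumerate}
\end{theorem}

For example, Gaussian increments fall under (i), and uniform increments on a cube in dimension $d\ge2$ fall under (ii). The first part needs control of the radial drift. Define
\begin{align*}
\Delta_x(z):=\log\frac{\pi(x+z)}{\pi(x)},\qquad r_x(z):=|x+z|-|x|,\qquad m(x):=\int r_x(z)F(\Delta_x(z))q(z)\,dz,
\end{align*}
and write $q[\,\cdot\,]$ for the probability of a condition on $z$ under $q$.

\begin{lemma}\label{lem:radial}
Assume \textup{(P1)} and \textup{(W1)}. Let $q$ be a function of $|z|$, let $\pi$ be log-concave with $0\in\X$, and let $\eta>0$ satisfy $\Prob[Z<e^{-2\eta}]>0$. For all $M,\theta>0$ there is $c>0$ such that, as $|x|\to\infty$ in $\X$,
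\begin{align*}
m(x)\le-c\,\one\big\{q[-M\le\Delta_x\le\eta]\ge\theta\big\}+o(1).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:proposal}]
All hypotheses and conclusions are preserved by affine changes of variables.

(i) We may assume that $q$ is a function of $|z|$, that $0\in\X$ and that $W$ is not constant. Choose $\eta\in(0,1]$ as in Lemma~\ref{lem:radial}. For small $b>0$ put $s:=b^{3/2}$ and
\begin{align*}
V(x):=\big(\pi(x)/\sup\pi\big)^{-s}e^{b|x|}\ge1.
\end{align*}
By (W2), $F(t)\le e^{\kappa t}\E[W^\kappa]\E[W^{-\kappa}]\le Ke^{\kappa t}$. Also $F\ge1/2$ on $[0,\infty)$. Hence there is $K_1<\infty$ such that, for all $s\le\kappa/2$ and $t\in\R$,
\begin{align*}
F(t)(e^{-st}-1)\le s\,g(t),\qquad\text{where }g(t):=K_1e^{\kappa t/4}\one_{\{t<0\}}-\tfrac{\eta}{4}\one_{\{t>\eta\}}.
\end{align*}
Set $g(-\infty):=0$. Since $g$ is bounded, $|r_x(z)|\le|z|$ and (P1*) holds, for all small $b$ we have
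\begin{align}
\frac{\tilde PV(x)}{V(x)}-1
&=\int_{\X-x}F(\Delta_x)\left[(e^{br_x}-1)+(e^{-s\Delta_x}-1)e^{br_x}\right]q\,dz\nonumber\\
&\le b\,m(x)+b^{3/2}\int g(\Delta_x)q\,dz+Kb^2,\label{eq:drift}
\end{align}
with $K$ independent of $x$ and $b$.

By Proposition~\ref{prop:uphill}(i), the marginal chain accepts with probability at least some $c_0>0$ from every state. Write $\theta_x:=q[-M\le\Delta_x\le\eta]$. Then $q[\Delta_x>\eta]\ge c_0-e^{-M}-\theta_x$, and so
\begin{align*}
\int g(\Delta_x)q\,dz\le K_1\big(\theta_x+e^{-\kappa M/4}\big)-\tfrac\eta4\big(c_0-e^{-M}-\theta_x\big).
\end{align*}
Fix $M$ and $\theta$ so that this is at most $-\eta c_0/8$ whenever $\theta_x<\theta$. By Lemma~\ref{lem:radial}, as $|x|\to\infty$ the right-hand side of \eqref{eq:drift} is at most
\begin{align*}
\max\left\{-cb+K_1b^{3/2},\ -\tfrac{\eta c_0}{8}b^{3/2}\right\}+Kb^2+o(1),
\end{align*}
the two entries corresponding to $\theta_x\ge\theta$ and $\theta_x<\theta$. For a small enough $b$, this gives $\tilde PV\le\lambda V$ outside a bounded set, with $\lambda<1$. By \eqref{eq:drift}, $\tilde PV$ is bounded on bounded sets, so Theorem~\ref{thm:cited}(i) applies.

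(ii) Here $d\ge2$, and we may assume that $q$ has identity covariance matrix. We first choose orthonormal coordinates in which the function $j$ of the cylindrical geometry is not almost everywhere zero. This is possible by the characterisation of spherical laws due to \citet{Eaton}, whose argument is short. If $j$ vanished in all orthonormal coordinates, then $\int(e\cdot z)e^{i\xi\cdot z}q(z)dz=0$ for all orthogonal vectors $e,\xi$. The characteristic function of $q$ would then have a radial gradient and be constant on spheres, making $q$ elliptical.

Log-normal weights are not tempering, by \eqref{eq:mellin}. Lemma~\ref{lem:velocity}(ii) therefore gives $L$ and a smooth $\phi$ with $v(\phi)\ne0$. It remains to make $\phi$ concave. Put $\phi_t(u):=\phi(u)-t|u|^2$ for $t\in\R$. The function $F$ is the convolution of a bounded function with a Gaussian density, so it is entire. Hence $b_{\phi_t}$ and the operator
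\begin{align*}
\mathcal T_t(\chi,w):=\Big((I-\Pi_{\phi_t})\chi+w,\ \int_\cS\chi\,du\Big)
\end{align*}
depend analytically on $t$, in the supremum and operator norms respectively. Here $\mathcal T_t$ acts on pairs consisting of a bounded measurable function and a real number. Doeblin's condition makes $\mathcal T_t$ invertible for each real $t$, and $v(\phi_t)$ is the second component of $\mathcal T_t^{-1}(b_{\phi_t},0)$.

Thus $t\mapsto v(\phi_t)$ is real-analytic on $\R$ and non-zero at $t=0$, so its zeros are isolated. Choose $t$ with $v(\phi_t)\ne0$, so large that $\phi_t$ is concave on the ball $\cS$. The target \eqref{eq:target} built from $\phi_t$ is log-concave, and Lemma~\ref{lem:escape} completes the proof.
\end{proof}

\subsection{Consequences for arithmetic averages}

Let $W_N$ be the average of $N$ independent copies of a homogeneous weight $W$, and let $\tilde P_N$ be the corresponding noisy kernel. Suppose that
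\begin{align}\label{eq:small}
\Prob[W\le w]\le Kw^{a}\quad\text{for some }a>0\text{ and all }w>0.
\end{align}
Corollary~3.1 of \citet{MLR} then shows that, if the marginal chain is geometrically ergodic, so is $\tilde P_N$ for all $N$ beyond some $N_0$. The next result shows that $N_0$ cannot be chosen independently of the target, and that stability is not monotone in $N$. For the pseudo-marginal algorithm, in contrast, averaging never increases the asymptotic variance \citep{AV}.

\begin{corollary}\label{cor:averages}
Assume \textup{(P1)} and \textup{(W1)}, with $W$ not constant.
\begin{enumerate}
\item For all but finitely many $N$, there is a target whose marginal chain is geometrically ergodic and for which $\tilde P_N$ is transient. If $\E[W^{-1}]<\infty$, this holds for every $N$.
\item Let $W=3U^2$ and $N\ge2$. There is a target for which $\tilde P_1$ is geometrically ergodic, $\tilde P_N$ is transient, and $\tilde P_{N'}$ is geometrically ergodic for all large enough $N'$.
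\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:mellin}, a non-constant weight whose negative moments of all orders less than one are finite is not tempering. If $\E[W^{-1}]<\infty$, this applies to every $W_N$, by Jensen's inequality. Under \eqref{eq:small} it applies whenever $aN\ge1$, because $\Prob[W_N\le w]\le\Prob[W\le Nw]^N\le K^N(Nw)^{aN}$.

Suppose that some $W_{N_1}$ is $\beta$-tempering. Then $\E[W_{N_1}^{-\beta/2}]<\infty$, so $\Prob[W\le w]^{N_1}\le\Prob[W_{N_1}\le w]\le Kw^{\beta/2}$ and \eqref{eq:small} holds. Hence only finitely many $W_N$ can be tempering, and (i) follows from Theorem~\ref{thm:weights}(ii).

For (ii), \eqref{eq:small} holds with $a=1/2$, so $W_N$ is not tempering. Take the target that Theorem~\ref{thm:weights}(ii) provides for $W_N$. Theorem~\ref{thm:weights}(i) applies to $\tilde P_1$, and the quoted result applies to large $N'$.
\end{proof}

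\subsection{Remarks on results}

The proofs of Theorems~\ref{thm:weights} and~\ref{thm:proposal} use only that the law of $\log Z$ is symmetric and does not depend on the states, with $\E[Z^\kappa]<\infty$ in place of (W2). They therefore apply to any Metropolis algorithm whose log acceptance ratio is observed with such an error.

Theorem~\ref{thm:weights}(i) needs the increments to be symmetric. In Section~2.3 of \citet{MLR}, the target is $2^{-m}$ and the proposal moves to the right with probability $\theta$. That proposal is symmetric with respect to $\mu(\{m\})=(\theta/(1-\theta))^m$. For $W=3U^2$, the noisy chain is therefore reversible for the measure with masses $(\theta/(2-2\theta))^{m/2}$, and it is transient when $\theta>2/3$.

\section{Discussion}

For random walk Metropolis with homogeneous weights, there is no middle ground between exact solvability and possible transience. Tempering weights change the temperature and preserve geometric ergodicity. All other weights can drive a ratchet. Log-concavity removes this danger for elliptical proposals, under (W2), and for no other proposals satisfying (P1*). This is a reason to prefer Gaussian to coordinatewise uniform increments when densities are estimated.

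The results have three limitations. First, the transient targets depend on the noise and may have a very small exponential decay rate $\varepsilon$, so they are consistent with the positive results for a fixed target and large $N$. Second, the stability theorems concern homogeneous weights; only Theorem~\ref{thm:rev} covers weights that depend on the state. Third, we do not know whether (W2) can be removed from Theorem~\ref{thm:proposal}(i), or whether part (ii) holds for all non-tempering weights. Its proof covers those for which $F$ is real-analytic.

\begin{thebibliography}{99}\small
\bibitem[Alquier et~al.(2016)]{Alquier} P. Alquier, N. Friel, R. Everitt and A. Boland. Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. \emph{Stat. Comput.} 26, 29--47, 2016.
\bibitem[Andrieu and Roberts(2009)]{AR} C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.} 37, 697--725, 2009.
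\bibitem[Andrieu and Vihola(2016)]{AV} C. Andrieu and M. Vihola. Establishing some order amongst exact approximations of MCMCs. \emph{Ann. Appl. Probab.} 26, 2661--2696, 2016.
\bibitem[Ball et~al.(2003)]{BFB} R. C. Ball, T. M. A. Fink and N. E. Bowler. Stochastic annealing. arXiv:cond-mat/0301179, 2003.
\bibitem[Beaumont(2003)]{Beaumont} M. A. Beaumont. Estimation of population growth or decline in genetically monitored populations. \emph{Genetics} 164, 1139--1160, 2003.
\bibitem[Ceperley and Dewing(1999)]{CD} D. M. Ceperley and M. Dewing. The penalty method for random walks with uncertain energies. \emph{J. Chem. Phys.} 110, 9812--9820, 1999.
\bibitem[Doll and Freeman(1994)]{DF} J. D. Doll and D. L. Freeman. Decisions, decisions: noise and its effects on integral Monte Carlo algorithms. arXiv:chem-ph/9405002, 1994.
\bibitem[Eaton(1986)]{Eaton} M. L. Eaton. A characterization of spherical distributions. \emph{J. Multivariate Anal.} 20, 272--276, 1986.
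\bibitem[Jarner and Hansen(2000)]{JH} S. F. Jarner and E. Hansen. Geometric ergodicity of Metropolis algorithms. \emph{Stochastic Process. Appl.} 85, 341--361, 2000.
\bibitem[Li(2026)]{Li} X. Li. Verifier noise is a temperature: testing tilt predictions in finite-budget LLM-guided search. arXiv:2611.09699, 2026.
\bibitem[Magnasco(1993)]{Magnasco} M. O. Magnasco. Forced thermal ratchets. \emph{Phys. Rev. Lett.} 71, 1477, 1993.
\bibitem[Medina-Aguayo et~al.(2016)]{MLR} F. J. Medina-Aguayo, A. Lee and G. O. Roberts. Stability of noisy Metropolis--Hastings. \emph{Stat. Comput.} 26, 1187--1211, 2016. arXiv:1503.07066.
\bibitem[Medina-Aguayo et~al.(2020)]{MRS} F. Medina-Aguayo, D. Rudolf and N. Schweizer. Perturbation bounds for Monte Carlo within Metropolis via restricted approximations. \emph{Stochastic Process. Appl.} 130, 2200--2227, 2020.
\bibitem[Meyn and Tweedie(2009)]{MT} S. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}, 2nd edition. Cambridge University Press, 2009.
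\bibitem[Negrea and Rosenthal(2021)]{NR} J. Negrea and J. S. Rosenthal. Approximations of geometrically ergodic reversible Markov chains. \emph{Adv. Appl. Probab.} 53, 981--1022, 2021.
\bibitem[Nicholls et~al.(2012)]{NFW} G. K. Nicholls, C. Fox and A. Muir Watt. Coupled MCMC with a randomized acceptance probability. arXiv:1205.6857, 2012.
\bibitem[O'Neill et~al.(2000)]{ONeill} P. D. O'Neill, D. J. Balding, N. G. Becker, M. Eerola and D. Mollison. Analyses of infectious disease data from household outbreaks by Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. C} 49, 517--542, 2000.
\bibitem[Roberts and Rosenthal(1997)]{RR97} G. O. Roberts and J. S. Rosenthal. Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.} 2, 13--25, 1997.
\bibitem[Roberts and Tweedie(1996)]{RT96} G. O. Roberts and R. L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. \emph{Biometrika} 83, 95--110, 1996.
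\bibitem[Roberts and Tweedie(2001)]{RT01} G. O. Roberts and R. L. Tweedie. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. \emph{J. Appl. Probab.} 38A, 37--41, 2001.
\bibitem[Rudolf and Schweizer(2018)]{RS} D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. \emph{Bernoulli} 24, 2610--2639, 2018.
\bibitem[Rudolf et~al.(2024)]{RSQ} D. Rudolf, A. Smith and M. Quiroz. Perturbations of Markov chains. arXiv:2404.10251, 2024.
\bibitem[Yellott(1977)]{Yellott} J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{J. Math. Psych.} 15, 109--144, 1977.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{On uphill paths of the proposal}

The following auxiliary proposition involves no noise. It is used to check the geometric ergodicity of the reversible chains above. The necessity of exponentially light tails is known, in integrated form, from \citet{JH}.

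Let $Y_0=x,Y_1,\dots$ be the random walk with increment density $q$. Say that a target $\pi$ has property (U) if there are $n\in\mathbb N$, $R<\infty$, $\gamma>1$, $c\in(0,1)$ and a bounded set $C$ such that, for each $x\in\X\setminus C$, one of the events
\begin{align*}
\mathcal A_m(x):=\big\{|Y_m-x|\le R,\ \ \pi(Y_m)\ge\gamma\pi(x),\ \ \pi(Y_i)\ge c\pi(x)\text{ for all }i\le m\big\},\qquad1\le m\le n,
\end{align*}
has probability at least $c$.

\begin{proposition}\label{prop:uphill}
Assume \textup{(P1)}.
\begin{enumerate}
\item If the marginal chain is geometrically ergodic, then its rejection probability $\rho$ satisfies $\sup_\X\rho<1$, and $\pi$ has property \textup{(U)}.
\item If $\pi$ has property \textup{(U)}, then $\pi(x)\le Ke^{-a|x|}$ for some $a>0$. Moreover, every $\pi$-reversible chain with proposal $q$ and acceptance probability $\alpha'\in[\alpha/2,\alpha]$ is geometrically ergodic.
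\end{enumerate}
\end{proposition}

\begin{proof}
Norms and inner products without a subscript are those of $L^2(\pi)$.

(i) Let $\lambda<1$ bound the norm in Theorem~\ref{thm:cited}(ii). Then $\pi(A)\inf_A\rho\le\langle\one_A,P\one_A\rangle\le\pi(A)^2+\lambda\pi(A)$. The function $\rho$ is continuous on $\X$, because $\pi$ is and translations are continuous in $L^1$. Shrinking $A$ to a point gives $\rho\le\lambda$.

Fix $x$, put $R:=n^2$ and let $A:=\{y\in\Ball(x,R):\pi(y)<2\pi(x)\}$, so that $\pi(A)\le K\pi(x)R^d$. The sub-probability measure $\nu(dy):=\alpha(x,y)q(y-x)dy$ has a density $f\le\|q\|_\infty/\pi(x)$ with respect to $\pi$. Hence $\|f\|^2\le\|q\|_\infty/\pi(x)$ and
\begin{align*}
\nu P^i(A)\le\pi(A)+\lambda^i\|f\|\,\pi(A)^{1/2}\le\pi(A)+K\lambda^iR^{d/2}.
\end{align*}
Decomposing at the first acceptance, and applying Markov's inequality to the sum of the proposed step lengths, gives
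\begin{align*}
P^n(x,A)+P^n\big(x,\Ball(x,R)^c\big)\le\lambda^n+n\pi\big(\Ball(x,R)\big)+Kn^{d+1}\lambda^{n-1}+K/n.
\end{align*}
For a large fixed $n$, this is at most $1/4$ for all $x$ outside a bounded set. With probability at least $3/4$, none of the first $n$ steps accepts a move that reduces $\pi$ by a factor greater than $4n$. So, with probability at least $1/2$, the accepted increments form a path satisfying the conditions of some $\mathcal A_m(x)$, with $\gamma=2$ and $c=(4n)^{-n}$.

There are $2^n$ possible sets of acceptance times, and the increments proposed at any fixed set of times are independent with density $q$. Hence $\Prob[\mathcal A_m(x)]\ge2^{-n-1}\ge c$ for some $m$.

(ii) We may take $C$ to be the intersection of $\X$ with a closed ball. For $x\notin C$, let $G(x,\cdot)$ be the law of $Y_m$ given $\mathcal A_m(x)$, for the least admissible $m$. For $x\in C$, let $G(x,\cdot):=0$. The density of $G(x,\cdot)$ is at most $\|q\|_\infty/c$. Thus $\gamma\pi(x)\le\int G(x,dy)\pi(y)\le\|q\|_\infty/c$ off $C$, and $\pi$ is bounded. Each $x\notin C$ lies within distance $R$ of a point where the density is at least $\gamma\pi(x)$. Therefore $\pi(x)\le\gamma^{-i}\sup\pi$ when $\mathrm{dist}(x,C)>iR$, which is the exponential bound.

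The sub-probability measure $G^i(x,\cdot)$ has density at most $\|q\|_\infty/c$ and is carried by $\{y\in\Ball(x,iR):\pi(y)\ge\gamma^i\pi(x)\}$. By Jensen's inequality, $\|G^if\|^2\le K(iR)^d\gamma^{-i}\|f\|^2$ for $i\ge1$. So $\sum_i\|G^i\|<\infty$, and $\|f\|\le K\|f-Gf\|$.

Let $P'$ be the kernel with acceptance probability $\alpha'$, and let $f$ vanish on $C$. On $\mathcal A_m(x)$ we have $\pi(x)\le c^{-1}\min\{\pi(Y_{i-1}),\pi(Y_i)\}$ for $1\le i\le m$. Apply the Cauchy--Schwarz inequality along the path, and use that the walk preserves Lebesgue measure. This gives
\begin{align*}
\|f-Gf\|^2\le\frac{n^2}{c^2}\iint\min\{\pi(x),\pi(y)\}\,q(y-x)\big(f(y)-f(x)\big)^2dx\,dy\le\frac{4n^2}{c^2}\langle f,(I-P')f\rangle.
\end{align*}
Hence there is $\lambda'\in(0,1)$ with $\langle f,P'f\rangle\le\lambda'\|f\|^2$ for all such $f$. The kernel $P'$ killed on $C$ is self-adjoint and $|\langle f,P'f\rangle|\le\langle|f|,P'|f|\rangle$, so its norm is at most $\lambda'$. The first time $\tau\ge0$ at which the chain is in $C$ therefore satisfies $\Prob_\pi[\tau>i]\le(\lambda')^i$.

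The first step of the path in (U) shows that $P'$ rejects with probability at most $1-c^2/2$ off $C$. Choose $s>1$ with $s\max\{\lambda',1-c^2/2\}<1$, and let $V(x):=\E_x[s^\tau]$. Then $\pi(V)<\infty$, and for every $x\in\X$
\begin{align*}
\int\alpha'(x,y)q(y-x)V(y)\,dy\le\|q\|_\infty\,\pi(V)/\pi(x).
\end{align*}
This shows that $P'V$ is bounded on $C$ and, by decomposing at the first acceptance, that $V$ is finite everywhere. Finally $P'V=V/s$ off $C$, so Theorem~\ref{thm:cited}(i) applies.
\end{proof}

\subsection{Section~\ref{sec:rev}}

\begin{proof}[Proof of Lemma~\ref{lem:functional}]
We first check that $Z_\beta$ satisfies \eqref{eq:functional}. This is clear for $\beta=1$. Let $\beta<1$ and $0<\mathrm{Re}\,s<\beta$, and put $u:=Ts$. By Fubini's theorem and \eqref{eq:mellin},
\begin{align*}
\int_\R e^{-st}F_{Z_\beta}(t)\,dt=\frac{\E[Z_\beta^s]}{s(1-s)}=T^2\,\Gamma(T)^2\,\frac{\Gamma(u)\Gamma(1-u)}{\Gamma(T+u)\Gamma(T+1-u)}.
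\end{align*}
The right-hand side is unchanged by $u\mapsto1-u$, that is, by $s\mapsto\beta-s$. Taking $\mathrm{Re}\,s=\beta/2$ shows that the continuous integrable function $e^{-\beta t/2}F_{Z_\beta}(t)$ has an even Fourier transform, so it is even. Since $Z_\beta$ and $1/Z_\beta$ have the same law, this is \eqref{eq:functional}.

Conversely, assume \eqref{eq:functional}, and write $f:=F_Z$ and $\bar f:=F_{1/Z}$. As $t\to\infty$ we have $f(t)\to1$ and $\bar f(-t)\to0$, so $\beta>0$. Also $1\ge f(t)\ge e^{(\beta-1)t}\bar f(0)$ for $t\ge0$, so $\beta\le1$. For almost every $t$,
\begin{align}\label{eq:cdf}
f(t)-f'(t)=\Prob[\log Z>-t]\qquad\text{and}\qquad\bar f(-t)-\bar f'(-t)=\Prob[\log Z\le-t].
\end{align}
Adding these and substituting $\bar f(-t)=e^{-\beta t}f(t)$ gives
\begin{align}\label{eq:ode}
(1-e^{-\beta t})f'(t)=\big(1+(1-\beta)e^{-\beta t}\big)f(t)-1.
\end{align}
On $(0,\infty)$, the difference of two locally Lipschitz solutions of \eqref{eq:ode} solves $y'=a(t)y$ with $a\ge1$, so it is zero or unbounded. Hence $f=F_{Z_\beta}$ on $(0,\infty)$. The variable $1/Z$ also satisfies \eqref{eq:functional}, so $\bar f=F_{Z_\beta}$ there as well. Then \eqref{eq:functional} gives $f=F_{Z_\beta}$ on $\R$, and \eqref{eq:cdf} identifies the law of $Z$. Letting $t\downarrow0$ in \eqref{eq:ode}, where $f'$ is bounded, gives $f(0)=1/(2-\beta)$.
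\end{proof}

\subsection{Section~\ref{sec:inherit}}

\begin{proof}[Proof of Lemma~\ref{lem:temper}]
By Proposition~\ref{prop:uphill}, $\pi$ has property (U) and decays exponentially. So $\pi^\beta$ is integrable. After normalisation it has property (U), with $\gamma^\beta$ in place of $\gamma$. Apply Proposition~\ref{prop:uphill}(ii) to this target.
\end{proof}

The next two proofs use some consequences of Doeblin's condition. For bounded $\chi:\cS\to\R$, define the bounded antisymmetric function
\begin{align*}
D_\chi(u,u'):=j(u'-u)+k(u'-u)\big(\chi(u')-\chi(u)\big).
\end{align*}
By invariance of $p_\phi$, for every such $\chi$,
\begin{align}\label{eq:vD}
v(\phi)=\iint p_\phi(u)D_\chi(u,u')F_\phi(u,u')\,du'\,du.
\end{align}
The bounded function $\chi_\phi:=\sum_{i\ge0}\Pi_\phi^i(b_\phi-v(\phi))$ solves Poisson's equation, which reads
\begin{align}\label{eq:poisson}
\int D_{\chi_\phi}(u,u')F_\phi(u,u')\,du'=v(\phi),\qquad\text{for all }u\in\cS.
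\end{align}
Invariance also gives, for almost every $u$,
\begin{align}\label{eq:inv}
p_\phi(u)=\frac{\int k(u'-u)p_\phi(u')F_\phi(u',u)\,du'}{\int k(u'-u)F_\phi(u,u')\,du'}.
\end{align}
On a uniformly bounded set of functions $\phi$, the denominator is uniformly bounded below, and so $p_\phi$ is uniformly bounded. On such a set,
\begin{align}\label{eq:lip}
\|p_\phi-p_{\phi'}\|_1+|v(\phi)-v(\phi')|\le K\|\phi-\phi'\|_1.
\end{align}
Indeed, $p_\phi-p_{\phi'}=\sum_{i\ge0}p_\phi(\Pi_\phi-\Pi_{\phi'})\Pi_{\phi'}^i$. The signed measure $p_\phi(\Pi_\phi-\Pi_{\phi'})$ has mass zero, and has norm at most $K\|\phi-\phi'\|_1$ because $F$ is Lipschitz. This bounds the first term in \eqref{eq:lip}, and the second follows since $j$ is bounded.

\begin{proof}[Proof of Lemma~\ref{lem:velocity}]
Fix a geometry and a length $L$, and suppose that $v(\phi)=0$ for all smooth $\phi$. By \eqref{eq:lip}, the same holds for all bounded measurable $\phi$. We claim that
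\begin{align}\label{eq:gradient}
D_{\chi_0}=0\quad\text{almost everywhere on }\cS\times\cS,
\end{align}
where $\chi_0$ is the function $\chi_\phi$ for $\phi=0$. The idea is to start from a function $\phi$ with two values, for which $\Pi_\phi$ is reversible, and to insert a third value on a small set.

By Lemma~\ref{lem:functional}, the continuous odd function $\Lambda(t):=\log F(t)-\log F(-t)$ is not linear. So there are $a_1,a_2,a_3$ with
\begin{align}\label{eq:cycle}
\Lambda(a_1-a_2)+\Lambda(a_2-a_3)+\Lambda(a_3-a_1)\ne0.
\end{align}
Take any measurable partition $\cS=A_1\cup A_2$, and let $\phi=a_i$ on $A_i$. Then $\Pi_\phi$ is reversible, and $p:=p_\phi$ equals a constant $p_i>0$ on $A_i$, where $p_1F(a_2-a_1)=p_2F(a_1-a_2)$. Write $D:=D_{\chi_\phi}$ and
\begin{align*}
k_i(u):=\int_{A_i}k(u'-u)\,du',\qquad D_i(u):=\int_{A_i}D(u,u')\,du',\qquad
I_i:=p_iF(a_3-a_i),\qquad J_i:=F(a_i-a_3).
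\end{align*}

For a measurable set $E$, let $\phi'$ equal $a_3$ on $E$ and $\phi$ elsewhere. By \eqref{eq:vD},
\begin{align*}
0=v(\phi')=\int p_{\phi'}(u)w(u)\,du,\qquad\text{where }w(u):=\int D(u,u')F_{\phi'}(u,u')\,du'.
\end{align*}
The error terms below are uniform in $u$ and $E$. For almost every $u\in E$, by \eqref{eq:inv} and \eqref{eq:lip},
\begin{align*}
p_{\phi'}=\frac{I_1k_1+I_2k_2}{J_1k_1+J_2k_2}+O(|E|)\qquad\text{and}\qquad w=J_1D_1+J_2D_2+O(|E|).
\end{align*}
For $u'\notin E$, subtracting \eqref{eq:poisson} gives
\begin{align*}
w(u')=\int_ED(u',u)\big[F(a_3-\phi(u'))-F_\phi(u',u)\big]du=O(|E|).
\end{align*}
When integrating this expression against $p_{\phi'}$ over $\cS\setminus E$, we may therefore replace $p_{\phi'}$ by $p$ and $\cS\setminus E$ by $\cS$, at a cost of $O(|E|^2)$. The term containing $F_\phi$ then vanishes, because reversibility, antisymmetry and \eqref{eq:poisson} give
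\begin{align*}
\int p(u')D(u',u)F_\phi(u',u)\,du'=-p(u)\int D(u,u')F_\phi(u,u')\,du'=0.
\end{align*}
The other term contributes $-\int_E(I_1D_1+I_2D_2)\,du$. Altogether $\int_E\Psi\,du=O(|E|^2)$, where
\begin{align*}
\Psi:=\frac{I_1k_1+I_2k_2}{J_1k_1+J_2k_2}(J_1D_1+J_2D_2)-(I_1D_1+I_2D_2)=\frac{(I_1J_2-I_2J_1)(k_1D_2-k_2D_1)}{J_1k_1+J_2k_2}.
\end{align*}
Since $E$ is arbitrary, $\Psi=0$ almost everywhere. The left-hand side of \eqref{eq:cycle} equals $\log(I_1J_2/(I_2J_1))$, so $I_1J_2\ne I_2J_1$. Together with \eqref{eq:poisson}, we obtain almost everywhere
\begin{align*}
k_1D_2-k_2D_1=0\qquad\text{and}\qquad F(a_1-\phi)D_1+F(a_2-\phi)D_2=0.
\end{align*}
This linear system is non-singular, as $k_1F(a_1-\phi)+k_2F(a_2-\phi)>0$. Hence $D_1=D_2=0$ almost everywhere.

In particular $D_1+D_2=0$, so $\chi_\phi$ solves, almost everywhere, equation \eqref{eq:poisson} for the zero function. Thus $\chi_\phi-\chi_0$ is almost everywhere $\Pi_0$-invariant, and so almost everywhere constant. Consequently $\int_{A_1}D_{\chi_0}(u,u')\,du'=0$ for almost every $u$. As $A_1$ was arbitrary, \eqref{eq:gradient} follows.

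(i) The characteristic function of $z_1$ under $q$ is even, continuously differentiable and not constant. So $\int z_1\sin(\omega z_1)q(z)dz\ne0$ for some $\omega>0$. Let $L$ be the period of $\sin(\omega\,\cdot)$. Then $j$ is not almost everywhere zero. In the periodic geometry $b_0=0$, since $j$ is odd, and so $\chi_0=0$. Now \eqref{eq:gradient} would give $j=0$, a contradiction.

(ii) Suppose \eqref{eq:gradient} held for every $L$. For almost every small $y\in\R^{d-1}$ we would have $\chi_0(u+y)-\chi_0(u)=-j(y)/k(y)$, for almost every $u$ with $u,u+y\in\cS$. Each mollification of $\chi_0$ would then have a locally constant gradient, so $\chi_0$ would be almost everywhere affine on the ball $\cS$. By \eqref{eq:gradient}, $j(y)=k(y)\,\ell\cdot y$ for some vector $\ell$ and almost every $|y|<2L$. Since $k>0$ near the origin, $\ell$ does not depend on $L$, and the identity holds on $\R^{d-1}$. Multiply it by $y$ and integrate. As $q$ has identity covariance matrix, this gives $0=\ell$. Hence $j=0$, a contradiction.
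\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
For the marginal chain we verify (U). Choose $r>0$ such that $q$ is bounded away from zero on $\Ball(0,3r)$. In both geometries $\inf_{y\in\X}|\Ball(y,r)\cap\X|>0$. For $|x|>nr$, put $y_i:=(1-ir/|x|)x\in\X$. The event that $Y_i\in\Ball(y_i,r)\cap\X$ for $1\le i\le n$ has probability bounded below, uniformly in $x$. On this event $|Y_i|\le|x|-(i-1)r$ and $|Y_n-x|\le(n+1)r$, so
\begin{align*}
\log\frac{\pi(Y_i)}{\pi(x)}\ge-2\|\phi\|_\infty\qquad\text{and}\qquad\log\frac{\pi(Y_n)}{\pi(x)}\ge\varepsilon\big((n-1)r-1\big)-2\|\phi\|_\infty.
\end{align*}
A large $n$ gives (U), and Proposition~\ref{prop:uphill}(ii) applies.

For the noisy chain let $H(x):=x_1+\chi_\phi(u(x))$. If $\varepsilon$ were zero, \eqref{eq:poisson} would state that $\tilde PH-H=v(\phi)$ on $\X$. Both $F$ and $\sqrt{1+|x|^2}$ are $1$-Lipschitz, so
\begin{align*}
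\sup_\X\big|\tilde PH-H-v(\phi)\big|\le\int\min\{1,\varepsilon|z|\}\big(|z|+2\|\chi_\phi\|_\infty\big)q(z)\,dz.
\end{align*}
For small $\varepsilon$ the right-hand side is at most $|v(\phi)|/2$.

The $n$-th increment of $H(\tilde\Phi_n)$ is bounded in absolute value by $\xi_n:=|\zeta_n|+2\|\chi_\phi\|_\infty$, where $\zeta_n$ is the $n$-th proposed increment. The $\xi_n$ are integrable and identically distributed, and each is independent of the past. Split the increments according to whether $\xi_n\le R$. After centring at their conditional means, the bounded parts obey the martingale strong law. The averages of the remaining parts, and of their conditional means, have upper limits at most $\E[\xi_1\one_{\{\xi_1>R\}}]$ in absolute value. Letting $R\to\infty$,
\begin{align*}
\frac1n\Big(H(\tilde\Phi_n)-\sum_{i<n}(\tilde PH-H)(\tilde\Phi_i)\Big)\longrightarrow0\quad\text{almost surely}.
\end{align*}
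Since $\chi_\phi$ is bounded, $\liminf_n|\tilde\Phi_n|/n\ge|v(\phi)|/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radial}]
A log-concave probability density has exponential tails, so there is $a>0$ with $\log\pi(y)\le\log\pi(0)-a|y|$ for all large $|y|$. Write $x=re$ with $|e|=1$, and $z=te+z_\perp$ with $z_\perp\perp e$. By rotational invariance of $q$, the error terms below are uniform in $e$. On the slab $\{|t|\le r/2\}$ define the involution
\begin{align*}
z^*:=-te+\lambda_tz_\perp,\qquad\lambda_t:=\frac{r-t}{r+t}.
\end{align*}
It satisfies $x+z^*=\lambda_t(x+z)$, and its Jacobian has absolute value $\lambda_t^{d-1}$. For $0\le t\le r/2$ and large $r$, concavity of $\log\pi$ on the segment from $0$ to $x+z$ gives
\begin{align}\label{eq:reflect}
\Delta_x(z^*)\ge\Delta_x(z)+(1-\lambda_t)\,a|x+z|\ge\Delta_x(z)+2at.
\end{align}
This holds trivially if $x+z\notin\X$. For $-r/2\le t<0$, applying it to $z^*$ gives $\Delta_x(z)\ge\Delta_x(z^*)+2a|t|$.

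Let $f:=F\circ\Delta_x$, which takes values in $[0,1]$. By dominated convergence, $m(x)=\int_{|t|\le r/2}tf(z)q(z)\,dz+o(1)$. Changing variables,
\begin{align*}
\int_{|t|\le r/2}tf(z^*)q(z)\,dz=-\int_{|t|\le r/2}tf(z)\,\lambda_t^{d-1}q(te+\lambda_tz_\perp)\,dz=-\int_{|t|\le r/2}tf(z)q(z)\,dz+o(1).
\end{align*}
The last step uses continuity of dilations in $L^1(dz_\perp)$ for fixed $t$, followed by dominated convergence in $t$. Therefore
\begin{align*}
m(x)=\frac12\int_{|t|\le r/2}t\big(f(z)-f(z^*)\big)q(z)\,dz+o(1).
\end{align*}
The integrand is non-positive, by \eqref{eq:reflect} and its counterpart for $t<0$. So $m(x)\le o(1)$.

Since $\Prob[Z<e^{-2\eta}]>0$, the function $F$ is strictly increasing on $(-\infty,2\eta]$. Choose $\tau>0$ with $q[|t|<\tau]\le\theta/4$. By compactness,
\begin{align*}
\omega:=\min_{-M\le s\le\eta}\min\big\{F(s+2a\tau)-F(s),\ F(s)-F(s-2a\tau)\big\}>0.
\end{align*}
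On the set where $-M\le\Delta_x\le\eta$ and $\tau\le|t|\le r/2$, we have $t(f(z)-f(z^*))\le-\tau\omega$. If $q[-M\le\Delta_x\le\eta]\ge\theta$ and $r$ is large, this set has probability at least $\theta/2$. The lemma follows with $c=\theta\tau\omega/4$.
\end{proof}

\end{document}
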